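\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{\textbf{Petz and optimized quantum $f$-divergences from entropic duality}}
\author{Claude}
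\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional entropies of a tripartite pure state obey the duality relation $S(A|B)=-S(A|C)$. Similar relations hold for the Petz and sandwiched R\'enyi entropies and for Wilde's optimized $f$-entropies. This paper proves a converse. Consider any two continuous divergences on finite-dimensional systems that satisfy data processing and ignore blocks on which their first argument vanishes. If their conditional entropies are dual, then each divergence is a function of the spectral measure of a relative modular operator, either evaluated as in Petz's construction or optimized as in Wilde's. The resulting formulas are also sufficient for duality, with a convexity hypothesis when both entropies are optimized. Within this class of divergences, three classifications follow. A divergence that is additive on direct sums has a dual exactly when it is a Petz $f$-divergence or a Legendre transform of an optimized $f$-divergence, with $f$ operator anti-monotone. A normalized divergence that is additive on tensor products and has a dual is a sandwiched R\'enyi relative entropy or an average of Petz--R\'enyi relative entropies. Finally, if two jointly convex divergences have dual optimized conditional entropies, then both are the quantum relative entropy up to scale and shift. This last statement assumes neither additivity nor any classical formula.
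\end{abstract}

\section{Introduction}

One feature separating quantum from classical entropy is that the knowledge of two observers can be exactly complementary. If $\psi_{ABC}$ is pure, then the von Neumann conditional entropies satisfy $S(A|B)_{\psi}=-S(A|C)_{\psi}$. Duality relations of this kind connect the min- and max-entropies \cite{KRS09}. Together with data processing, they also imply the uncertainty principle in the presence of quantum memory \cite{BCCRR10,CCYZ12}.

A divergence gives rise to two standard conditional entropies. One compares $\rho_{AB}$ with $I_{A}\otimes\rho_{B}$ and is marked by $\dn$. The other compares it with $I_{A}\otimes\sigma_{B}$ for the best state $\sigma_{B}$ and is marked by $\up$. Write $S_{\alpha}$ for the entropies obtained from the Petz--R\'enyi relative entropy $D_{\alpha}$ \cite{P86}, and $\widetilde{S}_{\alpha}$ for those obtained from the sandwiched R\'enyi relative entropy $\tD_{\alpha}$ \cite{MDSFT13,WWY14}. Three duality relations are known for them \cite{TCR09,MDSFT13,B13,TBH14}:
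\begin{align}
S_{\alpha}^{\dn}(A|B)_{\psi} &= -S_{\alpha'}^{\dn}(A|C)_{\psi}, & \alpha+\alpha' &= 2, \label{eq:known1}\\
\widetilde{S}_{\alpha}^{\dn}(A|B)_{\psi} &= -S_{\alpha'}^{\up}(A|C)_{\psi}, & \alpha\alpha' &= 1, \label{eq:known2}\\
\widetilde{S}_{\alpha}^{\up}(A|B)_{\psi} &= -\widetilde{S}_{\alpha'}^{\up}(A|C)_{\psi}, & 1/\alpha+1/\alpha' &= 2. \label{eq:known3}
\end{align}

Wilde \cite{W18} placed the two R\'enyi families in a common framework. Let $\psi_{SR}$ purify $\rho_{S}$, and let $f$ be operator anti-monotone on $(0,\infty)$. Petz's $f$-divergence and Wilde's optimized $f$-divergence are
\begin{equation}
Q_{f}(\rho\Vert\sigma)=\bra{\psi}f(\sigma_{S}\otimes\psi_{R}^{-1})\ket{\psi},\qquad
\tQ_{f}(\rho\Vert\sigma)=\sup_{\tau}\bra{\psi}f(\sigma_{S}\otimes\tau_{R}^{-1})\ket{\psi},
\label{eq:f-div}
\end{equation}
where $\tau$ ranges over invertible states. Power functions yield $D_{\alpha}$ from the first formula and $\tD_{\alpha}$ from the second. Wilde proved data processing for $\tQ_{f}$ and extended \eqref{eq:known3} to a duality between $\tQ_{f}$ and $\tQ_{k}$, where $k(x)=-f(1/x)$. He also suggested that general functions $f$ could lead to further uncertainty relations.

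There are many other quantum divergences, however, among them the Belavkin--Staszewski \cite{BS82} and $\alpha$-$z$ \cite{AD15} relative entropies. Even data processing and additivity together leave a very large family, as the recent classification of Roy shows \cite{R26}. It is therefore natural to ask whether the two constructions in \eqref{eq:f-div} are singled out by some principle, and which other divergences have a duality relation. The closest results that I know concern an explicit family. Rubboli, Goodarzi, and Tomamichel computed the duals of the $\alpha$-$z$ conditional entropies and found that they generally fall outside the two standard forms \cite{RGT24}. Goodarzi, Bao, and Tomamichel then determined the parameter relations that duality forces within the resulting three-parameter family \cite{GBT26}.

In this paper, I answer these questions without presupposing any formula. A divergence is only required to be continuous, to satisfy data processing, and to ignore blocks on which its first argument vanishes (Definition~\ref{def:div}). All systems are finite-dimensional. The main result, Theorem~\ref{thm:main}, states that a divergence $Q$ taking part in a duality relation satisfies one of the two identities
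\begin{equation}
Q(\rho\Vert\sigma)=Q(\psi_{SR}\Vert\sigma_{S}\otimes\psi_{R}^{-1}),\qquad
Q(\rho\Vert\sigma)=\sup_{\tau}Q(\psi_{SR}\Vert\sigma_{S}\otimes\tau_{R}^{-1}).
\label{eq:intro-main}
\end{equation}
The first holds if the entropy of its partner is of type $\dn$, and the second if it is of type $\up$. The partner is determined by $Q$. Thus the relative modular operator and Wilde's optimization are both consequences of duality. Conversely, the formulas obtained imply duality, with a convexity hypothesis when both entropies are of type $\up$.

The theorem has the following consequences for divergences in the above sense.
\begin{enumerate}
\item A divergence that is additive on direct sums, as classical $f$-divergences are, has a dual if and only if it is $Q_{f}$ or a Legendre transform of $\tQ_{f}$, for an operator anti-monotone $f$ (Theorem~\ref{thm:f}).
\item If two jointly convex divergences have dual $\up$ entropies, then both are affine functions of the quantum relative entropy. If they are only jointly quasi-convex, but are normalized and scale logarithmically in the second argument, then they are sandwiched R\'enyi relative entropies (Theorem~\ref{thm:convex}).
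\item A normalized divergence that is additive on tensor products and has a dual is some $\tD_{\alpha}$ or an average of the $D_{\alpha}$ (Theorem~\ref{thm:additive}). Hence \eqref{eq:known1}--\eqref{eq:known3} and averages of \eqref{eq:known1} are the only duality relations between two such divergences.
\end{enumerate}
Earlier characterizations of the quantum relative entropy rest on asymptotic continuity and additivity \cite{M10}, on superadditivity \cite{WGE17}, or on catalytic hypothesis testing \cite{G26}. The one in the second item involves no tensor powers and no prescribed classical values.

The paper is organized as follows. Section~\ref{sec:def} gives the definitions and extends the two constructions in \eqref{eq:f-div} to nonlinear functions of a spectral measure. Section~\ref{sec:main} proves the main theorem. Its key step replaces the identity $I_{A}$ in a duality relation by an arbitrary weight, using a tripartite variant of entanglement embezzlement. Section~\ref{sec:f} treats $f$-divergences, and Section~\ref{sec:renyi} treats relative entropies. Section~\ref{sec:ur} shows that, for logarithmic divergences, the dual is the best possible partner in an uncertainty relation. I close in Section~\ref{sec:conclusion} with some open questions.

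\section{Divergences and duality relations}\label{sec:def}

Logarithms are natural. We write $\psi$ for $\proj{\psi}$ and indicate marginals by subscripts.

\begin{definition}[Divergence]\label{def:div}
A divergence $Q$ assigns a real number $Q(\rho\Vert\sigma)$ to every state $\rho$ and positive definite operator $\sigma$ on a common finite-dimensional Hilbert space, subject to the following conditions.
\begin{enumerate}
\item[(A1)] $Q(\rho\Vert\sigma)\geq Q(\mathcal{N}(\rho)\Vert\mathcal{N}(\sigma))$ for every quantum channel $\mathcal{N}$ with $\mathcal{N}(\sigma)>0$.
\item[(A2)] $Q(\rho\oplus0\Vert\sigma\oplus\omega)=Q(\rho\Vert\sigma)$ for every $\omega>0$.
\item[(A3)] $Q$ is jointly continuous in each dimension.
\end{enumerate}
It is called logarithmic if, in addition, $Q(1\Vert1)=0$ and $Q(\rho\Vert\lambda\sigma)=Q(\rho\Vert\sigma)-\log\lambda$ for all $\lambda>0$.
\end{definition}

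Apart from continuity, these conditions come from \cite{CCYZ12}. They hold, for example, for the Belavkin--Staszewski relative entropy and for the $\alpha$-$z$ relative entropies with $\alpha>0$ in their data processing range. Continuity excludes $D_{0}$, so the endpoints of \eqref{eq:known1} and \eqref{eq:known2} that involve $D_{0}$ lie outside our setting.

For a state $\rho_{AB}$ and a weight $Z_{A}>0$, set
\begin{equation}
J_{Q}^{\dn}(\rho_{AB}\Vert Z_{A})\equiv Q(\rho_{AB}\Vert Z_{A}\otimes\rho_{B}),\qquad
J_{Q}^{\up}(\rho_{AB}\Vert Z_{A})\equiv\inf_{\sigma_{B}}Q(\rho_{AB}\Vert Z_{A}\otimes\sigma_{B}).
\end{equation}
In the first expression, $B$ is restricted to the support of $\rho_{B}$. In the second, $\sigma_{B}$ ranges over invertible states. The conditional entropies of $Q$ are $S_{Q}^{a}(A|B)_{\rho}\equiv-J_{Q}^{a}(\rho_{AB}\Vert I_{A})$, for $a\in\{\dn,\up\}$.

\begin{definition}[Duality]
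A pair of divergences $(Q,Q')$ is dual of type $(a,b)$ if
\begin{equation}
S_{Q}^{a}(A|B)_{\psi}+S_{Q'}^{b}(A|C)_{\psi}=0 \label{eq:duality}
\end{equation}
for all pure states $\psi_{ABC}$ in all dimensions. We then say that $Q$ has a dual. The dual $Q'$ is called marginal if $b=\dn$ and optimized if $b=\up$.
\end{definition}

We mostly use (A1) and (A2) in the following combined form.

\begin{lemma}\label{lem:dp}
Let $Q$ be a divergence, and let $\mathcal{N}$ be completely positive and trace non-increasing. If $\Tr\{\mathcal{N}(\rho)\}=1$ and $\mathcal{N}(\sigma)\leq\sigma'$ with $\sigma,\sigma'>0$, then $Q(\rho\Vert\sigma)\geq Q(\mathcal{N}(\rho)\Vert\sigma')$.
\end{lemma}

\begin{proof}
Put $\omega=\sigma'-\mathcal{N}(\sigma)$ and $w=\Tr\{\omega\}+1$, and add one dimension to the input and output spaces. Consider the channel that removes the off-diagonal blocks and then acts as
\begin{equation}
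X\oplus x\mapsto\left[\mathcal{N}(X)+x\omega/w\right]\oplus\left[\Tr\{X\}-\Tr\{\mathcal{N}(X)\}+x/w\right].
\end{equation}
It takes $\rho\oplus0$ to $\mathcal{N}(\rho)\oplus0$, and $\sigma\oplus w$ to $\sigma'\oplus w'$ for some $w'\geq1$. Now apply (A1) and (A2).
\end{proof}

In particular, $Q$ and $J_{Q}^{a}$ are non-increasing in their second arguments, and $J_{Q}^{\up}$ is finite.

\subsection{The profile of a divergence}

Let $\mathcal{P}$ be the set of finitely supported probability measures on $(0,\infty)$. For $\mu\in\mathcal{P}$, let $T_{\lambda}\mu$ and $\mu^{-1}$ denote its images under $x\mapsto\lambda x$ and $x\mapsto1/x$. A unit vector $\ket{\psi}$ and an operator $\Sigma>0$ determine a spectral measure $\mu[\psi,\Sigma]\in\mathcal{P}$ through $\int u\,d\mu[\psi,\Sigma]=\bra{\psi}u(\Sigma)\ket{\psi}$.

By L\"owner's theorem \cite{B97}, the operator anti-monotone functions on $(0,\infty)$ are those of the form
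\begin{equation}
f(x)=f(1)+\int_{[0,\infty]}f_{t}(x)\,d\eta(t),\qquad f_{t}(x)\equiv\frac{(1+t)(1-x)}{x+t},\qquad f_{\infty}(x)\equiv1-x,
\label{eq:loewner}
\end{equation}
with $\eta$ a finite positive measure. Such an $f$ is smooth and operator convex, while $y\mapsto f(1/y)$ is operator monotone and operator concave.

Write $\mu\preceq\nu$ if $\int f\,d\mu\leq\int f\,d\nu$ for every operator anti-monotone $f$. Equivalently, $\hat{\mu}\leq\hat{\nu}$, where $\hat{\mu}(t)\equiv\int f_{t}\,d\mu$ is a continuous function on the compact interval $[0,\infty]$. Since each $f_{t}$ is strictly decreasing, $\widehat{T_{\lambda}\mu}<\hat{\mu}$ everywhere on $[0,\infty]$ when $\lambda>1$.

Call a function $\Phi:\mathcal{P}\rightarrow\mathbb{R}$ \textit{admissible} if it is non-decreasing for $\preceq$ and $\Phi(\mu[\psi,\Sigma])$ is continuous in $(\psi,\Sigma)$. Inversion reverses the order $\preceq$, so
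\begin{equation}
\Phi^{\ast}(\mu)\equiv-\Phi(\mu^{-1})
\end{equation}
is admissible whenever $\Phi$ is. For $\Phi(\mu)=\int f\,d\mu$, this is Wilde's passage from $f$ to $k$.

\begin{lemma}\label{lem:profile}
For every divergence $Q$ there is a unique admissible $\Phi$, called the profile of $Q$, such that $Q(\psi\Vert\Sigma)=\Phi(\mu[\psi,\Sigma])$ for all pure states $\psi$ and all $\Sigma>0$.
\end{lemma}

\begin{proof}
We use a theorem of Ameur \cite{A03}, which in finite dimensions reads as follows. If
\begin{equation}
\bra{\psi'}(\Sigma'+t)^{-1}\ket{\psi'}\leq\bra{\psi}(\Sigma+t)^{-1}\ket{\psi}\quad\text{for all }t>0,
\end{equation}
then there is a contraction $M$ with $M\ket{\psi}=\ket{\psi'}$ and $M\Sigma M^{\dag}\leq\Sigma'$. The hypothesis holds when $\mu[\psi',\Sigma']\preceq\mu[\psi,\Sigma]$. In that case Lemma~\ref{lem:dp}, applied to $M(\cdot)M^{\dag}$, gives $Q(\psi'\Vert\Sigma')\leq Q(\psi\Vert\Sigma)$. So $\Phi$ is well defined and monotone, and its continuity is (A3).
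\end{proof}

\subsection{The Petz and optimized constructions}

\begin{definition}\label{def:two}
Let $\Phi$ be admissible. Let $\psi_{SR}$ be a minimal purification of $\rho_{S}$, meaning that $\psi_{R}>0$. Define
\begin{equation}
Q_{\Phi}(\rho\Vert\sigma)\equiv\Phi(\mu[\psi,\sigma_{S}\otimes\psi_{R}^{-1}]),\qquad
\tQ_{\Phi}(\rho\Vert\sigma)\equiv\sup_{\tau}\Phi(\mu[\psi,\sigma_{S}\otimes\tau_{R}^{-1}]),
\end{equation}
where $\tau$ ranges over invertible states.
\end{definition}

The supremum is finite because $\sigma\otimes\tau^{-1}\geq\lambda_{\min}(\sigma)I$. For pure $\rho$, the system $R$ is trivial and both quantities equal $\Phi(\mu[\rho,\sigma])$.

If $\Pi$ is a projection with $\Pi\ket{\psi}=\ket{\psi}$, then the operator Jensen inequality \cite{HP03} for the concave function $f(1/y)$ gives
\begin{equation}
\mu[\psi,\Sigma]\preceq\mu[\psi,(\Pi\Sigma^{-1}\Pi)^{-1}], \label{eq:jensen}
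\end{equation}
where the right side is evaluated on the range of $\Pi$. As in \cite{W18}, this restricts the states $\tau$ that need to be considered.

\begin{lemma}\label{lem:tau}
Let $\Phi$ be admissible.
\begin{enumerate}
\item Any purification of $\rho$ can be used in the definition of $\tQ_{\Phi}$.
\item If $\mu_{i}=\mu[\psi_{i},\Sigma_{i}]$ and $p$ is a strictly positive probability vector, then
\begin{equation}
\tQ_{\Phi}\Big(\bigoplus_{i}p_{i}\psi_{i}\Big\Vert\bigoplus_{i}p_{i}\Sigma_{i}\Big)=\sup\Big\{\Phi\Big(\sum_{i}p_{i}T_{1/t_{i}}\mu_{i}\Big):t_{i}>0,\ \sum_{i}p_{i}t_{i}=1\Big\}.
\label{eq:sum}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, compress $\tau$ to the support of $\psi_{R}$ and normalize it. By \eqref{eq:jensen}, this does not decrease the value of $\Phi$. Conversely, an invertible state $\tau_{0}$ on that support can be extended to $(1-\varepsilon)\tau_{0}\oplus\varepsilon\pi$, with $\pi$ maximally mixed. This changes the spectral measure only by $T_{1/(1-\varepsilon)}$, and we let $\varepsilon\searrow0$.

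For the second claim, use the purification $\sum_{i}\sqrt{p_{i}}\ket{\psi_{i}}\ket{i}_{R}$. Apply \eqref{eq:jensen} with $\Pi=\sum_{i}\Pi_{i}\otimes\proj{i}$, where $\Pi_{i}$ projects onto the $i$th summand. The measure on the right of \eqref{eq:jensen} is $\sum_{i}p_{i}T_{1/t_{i}}\mu_{i}$ with $t_{i}=\bra{i}\tau\ket{i}/p_{i}$, and the two sides agree for diagonal $\tau$.
\end{proof}

For $\Phi(\mu)=\int f\,d\mu$, Definition~\ref{def:two} thus recovers $Q_{f}$ and $\tQ_{f}$ from \eqref{eq:f-div}. The general constructions turn out to be monotone functions of these. Call $\Phi$ \textit{$\Sigma$-convex} if $\Sigma\mapsto\Phi(\mu[\psi,\Sigma])$ is convex for every $\psi$.

\begin{proposition}\label{prop:constructions}
Let $\Phi$ be admissible.
\begin{enumerate}
\item If $\tQ_{f}(\rho\Vert\sigma)\leq\tQ_{f}(\rho'\Vert\sigma')$ for every operator anti-monotone $f$, then $\tQ_{\Phi}(\rho\Vert\sigma)\leq\tQ_{\Phi}(\rho'\Vert\sigma')$. The same holds without the tildes.
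\item Both $Q_{\Phi}$ and $\tQ_{\Phi}$ satisfy (A1) and (A2).
\item If $\Phi$ is $\Sigma$-convex, then $\tQ_{\Phi}$ is a divergence and is convex in its second argument. This applies to every $\tQ_{f}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Without tildes, the first claim is just the monotonicity of $\Phi$. With tildes, let $\mu_{\tau}$ and $\mu_{\tau'}'$ be the measures in Definition~\ref{def:two} for the two pairs. Fix $\tau$ and $\lambda>1$, and choose $\varepsilon>0$ with $\widehat{T_{\lambda}\mu_{\tau}}\leq\hat{\mu}_{\tau}-\varepsilon$. By hypothesis,
\begin{equation}
\inf_{\eta}\sup_{\tau'}\int(\hat{\mu}_{\tau'}'-\hat{\mu}_{\tau})\,d\eta\geq0,
\end{equation}
where $\eta$ ranges over the weak$^{\ast}$ compact set of probability measures on $[0,\infty]$. The integral is affine in $\eta$, concave in $\tau'$, and continuous in each. Sion's minimax theorem \cite{S58} gives a state $\tau'$ with $\hat{\mu}_{\tau'}'\geq\hat{\mu}_{\tau}-\varepsilon$. Hence $\Phi(T_{\lambda}\mu_{\tau})\leq\tQ_{\Phi}(\rho'\Vert\sigma')$. Let $\lambda\searrow1$ and optimize over $\tau$.

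Condition (A1) now follows from data processing for $Q_{f}$ and $\tQ_{f}$ \cite{P86,W18}. Condition (A2) holds because the added block changes none of the spectral measures.

For the last claim, $\tQ_{\Phi}$ is finite and convex in $\sigma$, and so it is continuous in $\sigma$. Use the purification $\sum_{i}\rho^{1/2}\ket{i}\otimes\ket{i}$, which is continuous in $\rho$. Then $\tQ_{\Phi}$ is a supremum of jointly continuous functions, so it is lower semicontinuous. In dimension $d$,
\begin{equation}
\tQ_{\Phi}(\rho\Vert\sigma)\leq\max_{\tau\geq0,\,\Tr\{\tau\}=1}\Phi(\mu[\psi,\sigma\otimes(\tau+\varepsilon I)^{-1}])\leq\tQ_{\Phi}(\rho\Vert\sigma/(1+d\varepsilon)).
\end{equation}
The middle expression is jointly continuous, and $\tQ_{\Phi}$ is its infimum over $\varepsilon>0$. So $\tQ_{\Phi}$ is also upper semicontinuous.
\end{proof}

\section{Characterization of dual divergences}\label{sec:main}

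We can now state the main result.

\begin{theorem}[Duality characterization]\label{thm:main}
Let $Q$ and $Q'$ be divergences, and let $\Phi$ be the profile of $Q$. If $(Q,Q')$ is dual of type $(a,b)$, then
\begin{equation}
Q=\begin{cases}Q_{\Phi} & \text{if }b=\dn,\\ \tQ_{\Phi} & \text{if }b=\up,\end{cases}
\qquad\qquad
Q'=\begin{cases}Q_{\Phi^{\ast}} & \text{if }a=\dn,\\ \tQ_{\Phi^{\ast}} & \text{if }a=\up.\end{cases}
\label{eq:main}
\end{equation}
Conversely, \eqref{eq:main} implies duality of type $(a,b)$ whenever $(a,b)\neq(\up,\up)$. It implies duality of type $(\up,\up)$ if one of $Q,Q'$ is convex and the other is quasi-convex in the second argument.
\end{theorem}

The proof has three parts: necessity when at least one entropy is optimized, necessity when neither is, and sufficiency.

\subsection{At least one optimized entropy}

By symmetry, we can take $a=\up$. For the R\'enyi families, Hayashi and Tomamichel showed that duality persists when $I_{A}$ is replaced by a weight $Z$ on one side and by $Z^{-1}$ on the other \cite{HT16}. Their argument uses the explicit formulas. The next proposition obtains such a relation from \eqref{eq:duality} alone.

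\begin{proposition}[Weighted duality]\label{prop:weighted}
Let $(Q,Q')$ be dual of type $(\up,b)$. For every pure state $\psi_{SBC}$, every $Z_{S}>0$, and every $\lambda>1$,
\begin{align}
J_{Q}^{\up}(\psi_{SB}\Vert\lambda Z)+J_{Q'}^{b}(\psi_{SC}\Vert\lambda Z^{-1}) &\leq0, \label{eq:w-upper}\\
J_{Q}^{\up}(\psi_{SB}\Vert Z/\lambda)+J_{Q'}^{b}(\psi_{SC}\Vert Z^{-1}/\lambda) &\geq0. \label{eq:w-lower}
\end{align}
For \eqref{eq:w-upper}, it is enough that the left side of \eqref{eq:duality} be non-negative for all pure states.
\end{proposition}

Here is the idea. Suppose that $S$ shares a maximally entangled state of rank $m$ with $B$, and one of rank $n$ with $C$. This acts as a scalar weight $n/m$ for $B$ and $m/n$ for $C$. To produce an operator weight, the ratio must depend on the eigenvector of $Z$, yet neither $B$ nor $C$ should learn that eigenvector from the rank it sees. We therefore superpose many ranks. Similar devices appear in embezzlement \cite{vDH03}, coherent state exchange \cite{LTW13}, and the flattening technique of \cite{AJ22}.

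\medskip

\begin{proof}
Write $Z=\sum_{i=1}^{d}z_{i}\proj{i}$. We can assume that the $z_{i}$ are rational. Indeed, approximate them within a factor $\sqrt{\lambda}$, apply the result with $\sqrt{\lambda}$ in place of $\lambda$, and use monotonicity in the weight. If $b=\dn$, restrict $C$ to the support of $\psi_{C}$. Fix $\delta\in(0,\lambda-1)$.

\medskip

\textbf{Construction.} There is a finite set $G$ of positive integers such that each set $G_{i}\equiv\{n/z_{i}:n\in G\}$ consists of integers and
\begin{equation}
|G_{\cup}|\leq(1+\delta)|G|,\qquad G_{\cup}\equiv\bigcup_{i}G_{i}.
\end{equation}
To find it, let $F_{L}=\{\prod_{i}z_{i}^{-k_{i}}:k_{i}\in\{0,\ldots,L\}\}$. Since $|F_{L}|\leq(L+1)^{d}$, some $L$ satisfies $|F_{L+1}|\leq(1+\delta)|F_{L}|$. Take $G$ to be $F_{L}$ multiplied by a common denominator of $F_{L+1}$. Each $G_{i}$ misses at most $\delta|G|$ elements of $G_{\cup}$, and so $G_{\cap}\equiv\bigcap_{i}G_{i}$ satisfies
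\begin{equation}
\theta\equiv|G_{\cap}|/|G|\geq1-d\delta.
\end{equation}

Let $B_{0}$ and $B_{0}'$ be copies of $\bigoplus_{m\in G_{\cup}}\mathbb{C}^{m}$, and let $C_{0}$ and $C_{0}'$ be copies of $\bigoplus_{n\in G}\mathbb{C}^{n}$. On each of these spaces, let $P_{m}$ project onto the summand $\mathbb{C}^{m}$, which has basis $\{\ket{m,j}\}_{j=1}^{m}$. Put $\ket{\Omega_{m}}=m^{-1/2}\sum_{j}\ket{m,j}\ket{m,j}$. Define an isometry $V$ by
\begin{equation}
V\ket{i}_{S}=\ket{i}_{S}\ket{\chi_{i}},\qquad
\ket{\chi_{i}}\equiv\frac{1}{\sqrt{|G|}}\sum_{n\in G}\ket{\Omega_{n/z_{i}}}_{B_{0}'B_{0}}\ket{\Omega_{n}}_{C_{0}'C_{0}}.
\end{equation}
Let $\ket{\Psi}=V\ket{\psi}$ and $A=SB_{0}'C_{0}'$. Duality for the three systems $A$, $BB_{0}$, and $CC_{0}$ states that
\begin{equation}
J_{Q}^{\up}(\Psi_{ABB_{0}}\Vert I_{A})+J_{Q'}^{b}(\Psi_{ACC_{0}}\Vert I_{A})=0. \label{eq:big-duality}
\end{equation}
We bound both terms from above and from below.

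\medskip

\textbf{Upper bounds.} Define the positive definite operators
\begin{equation}
\omega_{B_{0}}=\frac{1}{|G|}\sum_{m\in G_{\cup}}\frac{P_{m}}{m},\qquad
\kappa_{C_{0}}=\frac{1}{|G|}\sum_{n\in G}\frac{P_{n}}{n}.
\end{equation}
Then $\Tr\{\omega\}\leq1+\delta<\lambda$ and $\Tr\{\kappa\}=1$. Since $\Omega_{m}\leq I\otimes P_{m}$,
\begin{align}
\Tr_{C_{0}}\{\chi_{i}\} &= \frac{1}{|G|}\sum_{n\in G}\Omega_{n/z_{i}}\otimes\frac{P_{n}}{n}\leq z_{i}^{-1}\,I_{B_{0}'C_{0}'}\otimes\omega_{B_{0}},\\
\Tr_{B_{0}}\{\chi_{i}\} &= \frac{1}{|G|}\sum_{n\in G}\frac{P_{n/z_{i}}}{n/z_{i}}\otimes\Omega_{n}\leq z_{i}\,I_{B_{0}'C_{0}'}\otimes\kappa_{C_{0}}.
\end{align}
The channel $\Tr_{C_{0}}\{V(\cdot)V^{\dag}\}$ therefore takes $\psi_{SB}$ to $\Psi_{ABB_{0}}$, and takes $Z\otimes\sigma_{B}$ to an operator below $I_{A}\otimes\sigma_{B}\otimes\omega_{B_{0}}$. Likewise, $\Tr_{B_{0}}\{V(\cdot)V^{\dag}\}$ takes $\psi_{SC}$ to $\Psi_{ACC_{0}}$, and takes $Z^{-1}\otimes\tau_{C}$ to an operator below $I_{A}\otimes\tau_{C}\otimes\kappa_{C_{0}}$. Moreover, $\Psi_{CC_{0}}=\psi_{C}\otimes\kappa_{C_{0}}$, because every $\chi_{i}$ has marginal $\kappa$ on $C_{0}$. For either value of $b$, Lemma~\ref{lem:dp} gives
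\begin{equation}
J_{Q}^{\up}(\Psi_{ABB_{0}}\Vert I_{A})\leq J_{Q}^{\up}(\psi_{SB}\Vert Z/\lambda),\qquad
J_{Q'}^{b}(\Psi_{ACC_{0}}\Vert I_{A})\leq J_{Q'}^{b}(\psi_{SC}\Vert Z^{-1}).
\end{equation}
Together with \eqref{eq:big-duality} and monotonicity in the weight, this proves \eqref{eq:w-lower}.

\medskip

\textbf{Lower bound for $B$.} Let $\mathcal{R}$ be the map with Kraus operators
\begin{equation}
K_{n,j}=\sum_{i}\proj{i}_{S}\otimes\bra{\Omega_{n/z_{i}}}_{B_{0}'B_{0}}\otimes\bra{n,j}_{C_{0}'},\qquad n\in G,\quad1\leq j\leq n.
\end{equation}
The operator $\sum K_{n,j}^{\dag}K_{n,j}$ is a projection, so $\mathcal{R}$ is trace non-increasing. We have $K_{n,j}V=(n|G|)^{-1/2}I_{S}\otimes\ket{n,j}_{C_{0}}$, and hence $\mathcal{R}(\Psi_{ABB_{0}})=\psi_{SB}$. For any state $\xi_{BB_{0}}$, the identity $\bra{\Omega_{m}}I_{B_{0}'}\otimes\xi\ket{\Omega_{m}}=\Tr_{B_{0}}\{P_{m}\xi\}/m$ gives
\begin{equation}
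\mathcal{R}(I_{A}\otimes\xi)=\sum_{i}z_{i}\proj{i}\otimes\sum_{n\in G}\Tr_{B_{0}}\{P_{n/z_{i}}\xi\}\leq Z\otimes\xi_{B}.
\end{equation}
By Lemma~\ref{lem:dp},
\begin{equation}
J_{Q}^{\up}(\Psi_{ABB_{0}}\Vert I_{A})\geq J_{Q}^{\up}(\psi_{SB}\Vert Z)\geq J_{Q}^{\up}(\psi_{SB}\Vert\lambda Z). \label{eq:lower-B}
\end{equation}

\medskip

\textbf{Lower bound for $C$.} Here recovery succeeds only with probability $\theta$. Let $\mathcal{R}'$ have Kraus operators
\begin{equation}
L_{m,j}=\sum_{i}\proj{i}_{S}\otimes\bra{m,j}_{B_{0}'}\otimes\bra{\Omega_{mz_{i}}}_{C_{0}'C_{0}},\qquad m\in G_{\cap},\quad1\leq j\leq m.
\end{equation}
The same calculation gives $\mathcal{R}'(\Psi_{ACC_{0}})=\theta\psi_{SC}$ and $\mathcal{R}'(I_{A}\otimes\xi)\leq Z^{-1}\otimes\xi_{C}$ for every state $\xi_{CC_{0}}$. The projection
\begin{equation}
\Pi=\sum_{i}\proj{i}_{S}\otimes\sum_{m\in G_{i}\setminus G_{\cap}}(P_{m})_{B_{0}'}\otimes(\Omega_{mz_{i}})_{C_{0}'C_{0}}
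\end{equation}
is orthogonal to the projection $\sum L_{m,j}^{\dag}L_{m,j}$. It satisfies $\Tr\{\Pi\Psi\}=1-\theta$ and $\Tr\{\Pi(I_{A}\otimes\xi)\}\leq\Tr\{Z^{-1}\}$. Apply Lemma~\ref{lem:dp} to the map $X\mapsto\mathcal{R}'(X)\oplus\Tr\{\Pi X\}$. For invertible $\xi$ and any $\zeta_{C}\geq\xi_{C}$, we get
\begin{equation}
Q'(\Psi_{ACC_{0}}\Vert I_{A}\otimes\xi)\geq Q'\big(\theta\psi_{SC}\oplus(1-\theta)\,\big\Vert\,(Z^{-1}\otimes\zeta)\oplus\Tr\{Z^{-1}\}\big).
\label{eq:flag}
\end{equation}
If $b=\up$, choose $\zeta=\xi_{C}+(\lambda-1)I_{C}/|C|$. If $b=\dn$, then $\xi_{C}=\psi_{C}$, and we choose $\zeta=\lambda\psi_{C}$. In both cases $\zeta/\lambda$ lies in a compact set of invertible states that does not depend on $\delta$. The space on the right of \eqref{eq:flag} does not depend on $\delta$ either. By (A3) and (A2), the right side converges to $Q'(\psi_{SC}\Vert Z^{-1}\otimes\zeta)$ as $\delta\searrow0$, uniformly in $\zeta$. Thus
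\begin{equation}
\liminf_{\delta\searrow0}J_{Q'}^{b}(\Psi_{ACC_{0}}\Vert I_{A})\geq J_{Q'}^{b}(\psi_{SC}\Vert\lambda Z^{-1}).
\end{equation}
Combining this with \eqref{eq:lower-B} proves \eqref{eq:w-upper}, using only that the left side of \eqref{eq:big-duality} is at most zero.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main} for $a=\up$]
Let $\psi_{SR}$ be a minimal purification of $\rho$. In Proposition~\ref{prop:weighted}, take $B$ trivial and $C=R$. Use $Z=\lambda\sigma$ in \eqref{eq:w-upper} and $Z=\sigma/\lambda$ in \eqref{eq:w-lower}. This gives
\begin{equation}
Q(\rho\Vert\lambda^{2}\sigma)\leq-J_{Q'}^{b}(\psi_{SR}\Vert\sigma^{-1})\leq Q(\rho\Vert\sigma/\lambda^{2}). \label{eq:squeeze}
\end{equation}
Taking instead $C$ trivial and $B=R$ gives the same bounds with $Q'$ in place of $Q$ and $J_{Q}^{\up}$ in place of $J_{Q'}^{b}$. As $\lambda\searrow1$, we find
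\begin{equation}
Q(\rho\Vert\sigma)=-J_{Q'}^{b}(\psi_{SR}\Vert\sigma^{-1}),\qquad
Q'(\rho\Vert\sigma)=-J_{Q}^{\up}(\psi_{SR}\Vert\sigma^{-1}). \label{eq:key}
\end{equation}
For pure $\rho$, these identities say that the profile of $Q'$ is $\Phi^{\ast}$. For general $\rho$, their right sides involve only the pure state $\psi_{SR}$. Expressing them through the profiles gives \eqref{eq:main}.
\end{proof}

\subsection{Two marginal entropies}

When neither entropy is optimized, an exact construction is available.

\medskip

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main} for type $(\dn,\dn)$]
Let $\sigma=\sum_{i}s_{i}\proj{i}$, let $\ket{\psi}=\sum_{i}\ket{i}_{S}\ket{v_{i}}_{R}$ be a minimal purification of $\rho$, and put $p_{i}=\langle v_{i}|v_{i}\rangle$. By (A2), indices of zero probability can be omitted, here and below. We claim that
\begin{equation}
Q(\rho\Vert\sigma)=-Q'\Big(\sum_{i}\proj{i}\otimes\proj{v_{i}}\,\Big\Vert\,\sum_{i}\frac{p_{i}}{s_{i}}\proj{i}\otimes\psi_{R}\Big). \label{eq:step}
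\end{equation}
By continuity in the $s_{i}$, we can assume that $p_{i}/s_{i}=m_{i}/n$ for positive integers $m_{i}$ and $n$. Let $B$ and $B'$ be copies of $\bigoplus_{i}\mathbb{C}^{m_{i}}$, and let $\Omega^{(i)}$ be maximally entangled on their $i$th summands. Let $C_{0}$ and $C_{0}'$ be copies of $\mathbb{C}^{n}$. Set
\begin{equation}
\ket{\Psi}=\sum_{i}\ket{i}_{S}\ket{v_{i}}_{R}\ket{\Omega^{(i)}}_{B'B}\ket{\Omega_{n}}_{C_{0}'C_{0}},\qquad A=SB'C_{0}',\qquad C=RC_{0}.
\end{equation}
The marginal $\Psi_{B}$ is $p_{i}/m_{i}=s_{i}/n$ times the identity on the $i$th summand. The subspace $\operatorname{span}\{\ket{i}\ket{\Omega^{(i)}}\}_{i}\otimes C_{0}'$ supports $\Psi_{AB}$ and is invariant under $I_{A}\otimes\Psi_{B}$. On it, these two operators are $\rho\otimes I/n$ and $\sigma\otimes I/n$. So $J_{Q}^{\dn}(\Psi_{AB}\Vert I_{A})=Q(\rho\Vert\sigma)$, by (A1) and (A2).

On the other side, let $\pi_{i}$ be maximally mixed on the $i$th summand of $B'$. Then $\Psi_{AC}=\sum_{i}\proj{i}\otimes\proj{v_{i}}\otimes\pi_{i}\otimes\Omega_{n}$ and $\Psi_{C}=\psi_{R}\otimes I/n$. On an invariant subspace supporting $\Psi_{AC}$, the operator $I_{A}\otimes\Psi_{C}$ equals $\sum_{i}(m_{i}/n)\proj{i}\otimes\psi_{R}\otimes\pi_{i}\otimes\Omega_{n}$. The factors $\pi_{i}\otimes\Omega_{n}$ can be discarded and restored by channels. Duality now gives \eqref{eq:step}.

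By symmetry, \eqref{eq:step} also holds with $Q$ and $Q'$ exchanged. We apply that version to the pair on the right of \eqref{eq:step}. Write $\psi_{R}=\sum_{j}r_{j}\proj{j}$ and $p_{ij}=|\langle j|v_{i}\rangle|^{2}$. The second operator of the pair has eigenvectors $\ket{i}\ket{j}$ and eigenvalues $p_{i}r_{j}/s_{i}$. The first has the minimal purification $\sum_{i,j}\ket{i}\ket{j}\otimes\langle j|v_{i}\rangle\ket{i}$, whose reference marginal is $\sum_{l}p_{l}\proj{l}$. It follows that
\begin{align}
Q(\rho\Vert\sigma) &= Q\Big(\sum_{i,j}p_{ij}\proj{ij}\otimes\proj{i}\,\Big\Vert\,\sum_{i,j}\frac{p_{ij}s_{i}}{p_{i}r_{j}}\proj{ij}\otimes\sum_{l}p_{l}\proj{l}\Big)\\
&= Q\Big(\sum_{i,j}p_{ij}\proj{ij}\,\Big\Vert\,\sum_{i,j}p_{ij}\frac{s_{i}}{r_{j}}\proj{ij}\Big), \label{eq:NS}
\end{align}
where the second equality is (A2). The arguments in \eqref{eq:NS} are the Nussbaum--Szko\l a distributions \cite{NS09} of $(\rho,\sigma)$. Applied to the pair $(\psi_{SR},\sigma\otimes\psi_{R}^{-1})$, with eigenbasis $\{\ket{ij}\}$ and trivial reference system, \eqref{eq:NS} produces the same two distributions. Hence $Q=Q_{\Phi}$, and likewise $Q'$ is the Petz construction of its own profile.

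Finally, for pure $\rho$, equation \eqref{eq:step} reads $Q(\rho\Vert\sigma)=-Q'(\operatorname{diag}(p_{i})\Vert\operatorname{diag}(p_{i}/s_{i}))$. By \eqref{eq:NS} for $Q'$, this is $-Q'(\rho\Vert\sigma^{-1})$. So the profile of $Q'$ is $\Phi^{\ast}$.
\end{proof}

\subsection{Sufficiency}

The converse follows the minimax arguments of \cite{MDSFT13,B13,W18}. Since the invertible states do not form a compact set, we record the version that we need.

\begin{lemma}\label{lem:minimax}
Let $\phi(\sigma,t)$ be continuous, where $\sigma$ is positive definite and $t$ lies in a convex subset of a Euclidean space. Suppose that $\phi$ is convex and non-increasing in $\sigma$, quasi-concave in $t$, and that $\sup_{t}\phi(\sigma,t)<\infty$ for every $\sigma$. Then $\inf_{\sigma}\sup_{t}\phi=\sup_{t}\inf_{\sigma}\phi$, with the infima taken over invertible states.
\end{lemma}

\begin{proof}
The function $v(\lambda)=\inf_{\Tr\{\sigma\}=\lambda}\sup_{t}\phi(\sigma,t)$ is convex. It is finite because $\sigma\leq\lambda I$, and so it is continuous. In dimension $d$, apply Sion's theorem on the compact set $\mathcal{K}=\{\sigma+\varepsilon I:\sigma\geq0,\ \Tr\{\sigma\}=1\}$:
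\begin{equation}
v(1+d\varepsilon)\leq\min_{\mathcal{K}}\sup_{t}\phi=\sup_{t}\min_{\mathcal{K}}\phi\leq\sup_{t}\inf_{\sigma}\phi\leq v(1).
\end{equation}
Now let $\varepsilon\searrow0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Assume \eqref{eq:main}, so that $Q'$ has profile $\Phi^{\ast}$. Given a pure state $\psi_{ABC}$, put
\begin{equation}
\phi(\sigma,\tau)=Q(\psi\Vert I_{A}\otimes\sigma_{B}\otimes\tau_{C}^{-1})=-Q'(\psi\Vert I_{A}\otimes\sigma_{B}^{-1}\otimes\tau_{C}).
\end{equation}
If $a=\up$, let $\sigma$ range over invertible states. If $a=\dn$, restrict $B$ to the support of $\psi_{B}$ and allow only $\sigma=\psi_{B}$. Treat $\tau$ in the same way according to $b$. By \eqref{eq:main} and Lemma~\ref{lem:tau},
\begin{equation}
-S_{Q}^{a}(A|B)_{\psi}=\inf_{\sigma}\sup_{\tau}\phi(\sigma,\tau),\qquad S_{Q'}^{b}(A|C)_{\psi}=\sup_{\tau}\inf_{\sigma}\phi(\sigma,\tau).
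\end{equation}
These agree when either range is a single point. For type $(\up,\up)$, we can assume by symmetry that $Q$ is the convex one, and then they agree by Lemma~\ref{lem:minimax}.
\end{proof}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:constructions} gives the following.

\begin{corollary}
A divergence with a marginal dual is a monotone function of the Petz $f$-divergences, and a divergence with an optimized dual is a monotone function of the optimized $f$-divergences, where $f$ ranges over operator anti-monotone functions.

Furthermore, $\Phi\mapsto(\tQ_{\Phi},\tQ_{\Phi^{\ast}})$ is a bijection from the admissible $\Phi$ for which $\Phi$ and $\Phi^{\ast}$ are $\Sigma$-convex onto the dual pairs of type $(\up,\up)$ whose members are convex in the second argument.
\end{corollary}

\section{Quantum $f$-divergences that have a dual}\label{sec:f}

A divergence has the \textit{direct-sum property} if
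\begin{equation}
Q\Big(\bigoplus_{i}p_{i}\rho_{i}\Big\Vert\bigoplus_{i}p_{i}\sigma_{i}\Big)=\sum_{i}p_{i}Q(\rho_{i}\Vert\sigma_{i})
\end{equation}
for every strictly positive probability vector $p$. On commuting arguments, it then equals the classical divergence $\sum_{i}p_{i}h(q_{i}/p_{i})$ with generator $h(s)=Q(1\Vert s)$. One can regard this property as an abstract definition of a quantum $f$-divergence.

The quantity $\tQ_{f}$ generally lacks it, because the blocks of $\tau$ share a single trace constraint. Replacing the constraint by a Lagrange term leads to the Legendre transforms
\begin{equation}
\widehat{Q}_{f}(\rho\Vert\sigma)\equiv\sup_{c>0}\big[\tQ_{f}(\rho\Vert\sigma/c)-c\big],\qquad
\check{Q}_{k}(\rho\Vert\sigma)\equiv\inf_{c>0}\big[\tQ_{k}(\rho\Vert c\sigma)+c\big],
\label{eq:legendre}
\end{equation}
where $k(x)=-f(1/x)$. For $f=-\log$, the first is $D(\rho\Vert\sigma)-1$, where $D(\rho\Vert\sigma)=\Tr\{\rho(\log\rho-\log\sigma)\}$. For $f(x)=x^{(1-\alpha)/\alpha}$ with $1<\alpha<\infty$, it is a positive multiple of $\exp[(\alpha-1)\tD_{\alpha}(\rho\Vert\sigma)]$.

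\begin{theorem}\label{thm:f}
Let $Q$ be a divergence with the direct-sum property.
\begin{enumerate}
\item $Q$ has a marginal dual if and only if $Q=Q_{f}$ for an operator anti-monotone $f$.
\item $Q$ has an optimized dual if and only if $Q=\widehat{Q}_{f}$ for an operator anti-monotone $f$ with $\lim_{x\searrow0}xf(x)=0$.
\end{enumerate}
For every $f$ as in the second statement, $\widehat{Q}_{f}$ is a divergence with the direct-sum property, and $(\widehat{Q}_{f},\check{Q}_{k})$ is a dual pair of type $(\up,\up)$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the profile of $Q$, and let $h(s)=Q(1\Vert s)=\Phi(\delta_{s})$.

\medskip

\textbf{Marginal duals.} If $Q$ has a marginal dual, then $Q=Q_{\Phi}$. Evaluating this on $\operatorname{diag}(p_{i})$ and $\operatorname{diag}(p_{i}x_{i})$ gives $\Phi(\sum_{i}p_{i}\delta_{x_{i}})=\sum_{i}p_{i}h(x_{i})$. So $Q=Q_{h}$. Since $\bra{\psi}h(\Sigma)\ket{\psi}=Q(\psi\Vert\Sigma)$ is non-increasing in $\Sigma$, the function $h$ is operator anti-monotone. Conversely, if $Q=Q_{f}$, then $(Q,\tQ_{k})$ is dual of type $(\up,\dn)$ by Proposition~\ref{prop:constructions} and Theorem~\ref{thm:main}.

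\medskip

\textbf{Optimized duals: necessity.} Now $Q=\tQ_{\Phi}$. The direct-sum property and \eqref{eq:sum} give
\begin{equation}
\sum_{i}p_{i}\Phi(\mu_{i})=\sup\Big\{\Phi\Big(\sum_{i}p_{i}T_{1/t_{i}}\mu_{i}\Big):t_{i}>0,\ \sum_{i}p_{i}t_{i}=1\Big\}. \label{eq:functional}
\end{equation}
In particular, $\Phi$ is convex on $\mathcal{P}$. For operator monotone $g$, define
\begin{equation}
\Lambda_{g}(\mu)\equiv\sup_{c>0}\Big[\int g(c/x)\,d\mu(x)-c\Big].
\end{equation}
We show in three steps that $\Phi=\Lambda_{g}$ for some $g$.

First, for each $\nu\in\mathcal{P}$ there is an operator anti-monotone $f$ such that $\int f\,d\mu\leq\Phi(\mu)$ for all $\mu$, with equality at $\nu$. To see this, define $\Theta(u)=\inf\{\Phi(\mu):\hat{\mu}\geq u\}$ for $u\in C[0,\infty]$. This extended-real-valued function is convex and non-decreasing, and $\Theta(\hat{\mu})=\Phi(\mu)$. It is finite at $\hat{\nu}$ and bounded above by $\Phi(T_{1/2}\nu)$ near $\hat{\nu}$. It therefore has a subgradient at $\hat{\nu}$, which is a finite measure $\eta$, and monotonicity makes $\eta$ positive. Take $f=\Phi(\nu)+\int(f_{t}-\hat{\nu}(t))\,d\eta(t)$.

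Second, for such an $f$, put $\Gamma(\mu,t)=\int f(x/t)\,d\mu(x)-\Phi(\mu)$. Given $t_{1}>1>t_{2}>0$, use \eqref{eq:functional} with the two weights satisfying $p_{1}t_{1}+p_{2}t_{2}=1$. For all $\mu_{1}$ and $\mu_{2}$, this yields
\begin{equation}
\frac{\Gamma(\mu_{1},t_{1})}{t_{1}-1}\leq\frac{-\Gamma(\mu_{2},t_{2})}{1-t_{2}}.
\end{equation}
The right side is non-negative because $f$ is non-increasing. Let $\gamma\geq0$ be its infimum over $\mu_{2}$ and $t_{2}$. Then
\begin{equation}
\sup_{t>0}\Big[\int f(x/t)\,d\mu(x)-\gamma(t-1)\Big]\leq\Phi(\mu)\quad\text{for all }\mu.
\end{equation}
The left side is $\Lambda_{g}(\mu)$, with $g(y)=f(\gamma/y)+\gamma$ if $\gamma>0$, and with $g$ the finite constant $f(0^{+})$ if $\gamma=0$. Thus $\Lambda_{g}\leq\Phi$. If $\nu$ is one of the mixtures on the right of \eqref{eq:functional}, then also $\sum_{i}p_{i}\Lambda_{g}(\mu_{i})\geq\int f\,d\nu=\Phi(\nu)$. By choosing $\nu$ nearly optimal in \eqref{eq:functional}, we make $\Lambda_{g}$ as close to $\Phi$ as we like on any given finite subset of $\mathcal{P}$. So there is a net of operator monotone functions $g_{j}$ with $\Lambda_{g_{j}}\leq\Phi$ and $\Lambda_{g_{j}}\rightarrow\Phi$ pointwise.

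Third, we pass to a limit. Since $\Lambda_{g}(\delta_{s})=\sup_{y}[g(y)-sy]$, we have
\begin{equation}
g_{j}(y)\leq h(s)+sy\quad\text{for all }s,y>0. \label{eq:g-bound}
\end{equation}
Eventually there is a point $y_{j}$ with $g_{j}(y_{j})-y_{j}\geq h(1)-1$. Taking $s=1/2$ in \eqref{eq:g-bound} shows that $y_{j}\leq Y\equiv2[h(1/2)-h(1)+1]$. Hence $g_{j}(Y)$ and $g_{j}(2Y)$ are bounded above and below. Write $g_{j}=g_{j}(1)-\int f_{t}\,d\eta_{j}(t)$ as in \eqref{eq:loewner}. Because $\min_{t}[f_{t}(Y)-f_{t}(2Y)]>0$, the masses of the $\eta_{j}$ are bounded, and then so are the $g_{j}(1)$. A subnet therefore converges to an operator monotone $g$, uniformly on compact subsets of $(0,\infty)$. The limit satisfies \eqref{eq:g-bound}, so $g(y)/y\rightarrow0$ as $y\rightarrow\infty$.

Fix $\mu$, and choose $s$ with $s\int x^{-1}d\mu=1/2$. The expressions optimized in $\Lambda_{g_{j}}(\mu)$ and $\Lambda_{g}(\mu)$ are at most $h(s)-c/2$, so $c$ can be restricted to a common bounded range. Restricting further to $c\geq\varepsilon$ costs at most $\varepsilon$, by monotonicity. Uniform convergence now gives $\Lambda_{g}(\mu)=\lim_{j}\Lambda_{g_{j}}(\mu)=\Phi(\mu)$. With $f(x)=g(1/x)$, we conclude that $Q=\tQ_{\Phi}=\widehat{Q}_{f}$.

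\medskip

\textbf{Optimized duals: sufficiency.} Let $f$ be as in the second statement, and put $g(y)=f(1/y)$. We have
\begin{equation}
\tQ_{f}(\rho\Vert\sigma/c)\leq g(c\Vert\sigma^{-1}\Vert_{\infty}),\qquad\tQ_{k}(\rho\Vert c\sigma)\geq-g(c\Tr\{\sigma\}),
\end{equation}
where the second bound is data processing under the trace. As $g(y)/y\rightarrow0$, both optimizations in \eqref{eq:legendre} can be restricted to bounded $c$, locally uniformly in $(\rho,\sigma)$. Restricting them to $c\geq\varepsilon$ changes their values by at most $\varepsilon$. So $\widehat{Q}_{f}$ and $\check{Q}_{k}$ are finite and continuous, and they inherit (A1) and (A2).

Setting $W=c\tau$ gives
\begin{equation}
\widehat{Q}_{f}(\rho\Vert\sigma)=\sup_{W>0}\big[\bra{\psi}g(\sigma^{-1}\otimes W)\ket{\psi}-\Tr\{W\}\big]. \label{eq:unconstrained}
\end{equation}
For a direct sum, \eqref{eq:jensen} shows that block-diagonal $W=\bigoplus_{i}p_{i}W_{i}$ suffice. The optimization then splits over the blocks, which proves the direct-sum property.

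Finally, $\tQ_{f}(\rho\Vert\sigma/c)-c$ is concave in $c$, being the supremum of the concave function in \eqref{eq:unconstrained} over $\Tr\{W\}=c$. Apply Lemma~\ref{lem:minimax}, and then the duality of type $(\up,\up)$ between $\tQ_{f(\cdot/c)}$ and $\tQ_{k(c\,\cdot)}$:
\begin{align}
\inf_{\sigma}\widehat{Q}_{f}(\psi_{AB}\Vert I_{A}\otimes\sigma_{B}) &= \sup_{c}\Big[\inf_{\sigma}\tQ_{f}(\psi_{AB}\Vert I_{A}\otimes\sigma_{B}/c)-c\Big]\\
&= \sup_{c}\Big[-\inf_{\tau}\tQ_{k}(\psi_{AC}\Vert cI_{A}\otimes\tau_{C})-c\Big]\\
&= -\inf_{\tau}\check{Q}_{k}(\psi_{AC}\Vert I_{A}\otimes\tau_{C}).
\end{align}
This is the asserted duality.
\end{proof}

\begin{remark}
The review \cite{RRBLT26} notes that not every classical $f$-divergence arises from Wilde's construction. Theorem~\ref{thm:f} shows that no other construction can do better while keeping the direct-sum property and an optimized dual. A classical generator $h$ has such a quantum extension exactly when $h(s)=\sup_{y>0}[g(y)-sy]$ for an operator monotone $g$. The extension is unique, since $g(y)=\inf_{s>0}[h(s)+sy]$.
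\end{remark}

\section{Characterizations of relative entropies}\label{sec:renyi}

For $\beta\in[-\infty,\infty]$, let $K_{\beta}(\mu)=\beta^{-1}\log\int x^{\beta}d\mu(x)$, with the values at $0$ and $\pm\infty$ defined by continuity. For $\beta\in[-1,1]$ and $\Phi=-K_{\beta}$, the computations in \cite[Sections~4 and~5]{W18} give
\begin{equation}
Q_{\Phi}=D_{1-\beta},\qquad\tQ_{\Phi}=\tD_{1/(1+\beta)},\qquad\Phi^{\ast}=-K_{-\beta}. \label{eq:renyi}
\end{equation}
Here $D_{1}=\tD_{1}=D$, the order $\infty$ is defined as a limit, and
\begin{equation}
D_{\alpha}(\rho\Vert\sigma)=\frac{\log\Tr\{\rho^{\alpha}\sigma^{1-\alpha}\}}{\alpha-1},\qquad
\tD_{\alpha}(\rho\Vert\sigma)=\frac{\log\Tr\{(\rho^{1/2}\sigma^{(1-\alpha)/\alpha}\rho^{1/2})^{\alpha}\}}{\alpha-1}.
\end{equation}

\subsection{Joint convexity}

The next theorem makes no assumption about tensor products.

\begin{theorem}\label{thm:convex}
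Let $(Q,Q')$ be a pair of divergences that is dual of type $(\up,\up)$.
\begin{enumerate}
\item Both are jointly convex if and only if $Q=c_{1}D+c_{0}$ and $Q'=c_{1}D-c_{0}$ for constants $c_{1}\geq0$ and $c_{0}\in\mathbb{R}$.
\item Suppose that $Q$ is logarithmic. Both are jointly quasi-convex if and only if $Q=\tD_{\alpha}$ and $Q'=\tD_{\alpha'}$ with $\alpha,\alpha'\in[1/2,\infty]$ and $1/\alpha+1/\alpha'=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The stated convexity properties of $D$ and $\tD_{\alpha}$ are known \cite{FL13}, so we prove the forward implications. By Theorem~\ref{thm:main}, $Q=\tQ_{\Phi}$ and $Q'=\tQ_{\Phi^{\ast}}$. The pair $(\bigoplus_{i}p_{i}\psi_{i},\bigoplus_{i}p_{i}\Sigma_{i})$ is the limit as $\varepsilon\searrow0$ of the $p$-average of the pairs $(\psi_{i}\oplus0,\Sigma_{i}\oplus\varepsilon I)$. So joint convexity, (A2), (A3), and \eqref{eq:sum} imply that
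\begin{equation}
\Phi\Big(\sum_{i}p_{i}T_{1/t_{i}}\mu_{i}\Big)\leq\sum_{i}p_{i}\Phi(\mu_{i})\quad\text{whenever }\sum_{i}p_{i}t_{i}=1. \label{eq:joint}
\end{equation}
Under joint quasi-convexity, the same holds with $\max_{i}\Phi(\mu_{i})$ on the right. The corresponding inequalities hold for $\Phi^{\ast}$.

\medskip

\textbf{Convex case.} Taking all $t_{i}=1$ shows that $\Phi$ and $\Phi^{\ast}$ are convex on $\mathcal{P}$. Hence $\Phi$ is affine, so $\Phi(\mu)=\int f\,d\mu$, and $f$ is operator anti-monotone by Lemma~\ref{lem:dp}. By \eqref{eq:joint}, the function $t\mapsto f(x/t)+f(y/(2-t))$ is maximal at $t=1$. Differentiating gives $xf'(x)=yf'(y)$ for all $x$ and $y$. So $f=c_{0}-c_{1}\log$, and \eqref{eq:renyi} with $\beta=0$ completes this case.

\medskip

\textbf{Quasi-convex case.} Now the sets $\{\Phi\leq0\}$ and $\{\Phi\geq0\}$ are convex, and $\Phi(T_{\lambda}\mu)=\Phi(\mu)-\log\lambda$. We separate these sets, as is done for classical risk measures in \cite{We06}. Consider the open convex subsets of $C[0,\infty]$ given by
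\begin{equation}
U_{-}=\bigcup_{\Phi(\mu)\leq0}\{u:u<\hat{\mu}\},\qquad U_{+}=\bigcup_{\Phi(\nu)\geq0}\{u:u>\hat{\nu}\}.
\end{equation}
They are disjoint. Otherwise $\hat{\nu}<\hat{\mu}$ for some such $\mu$ and $\nu$, so that $T_{1/\lambda}\nu\preceq\mu$ for some $\lambda>1$, which gives $\log\lambda\leq\Phi(T_{1/\lambda}\nu)\leq0$.

Let $\eta$ be a nonzero measure separating $U_{-}$ from $U_{+}$, with the larger integrals on $U_{+}$. It is positive because $U_{-}$ is downward closed, and we normalize it to have mass one. The separating level is zero, because $\hat{\delta}_{1}=0$ lies in both closures. The function $f=\int f_{t}\,d\eta(t)$ is strictly decreasing, with $f(1)=0$ and $f'(1)=-1$. It satisfies $\int f\,d\mu\leq0$ when $\Phi(\mu)\leq0$, and $\int f\,d\mu\geq0$ when $\Phi(\mu)\geq0$. Along each orbit $\lambda\mapsto T_{\lambda}\mu$, the profile vanishes exactly once and the integral of $f$ vanishes at most once. Therefore
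\begin{equation}
\Phi(\mu)=0\quad\Longleftrightarrow\quad\int f\,d\mu=0. \label{eq:zero-set}
\end{equation}

For any such $\mu$, apply the quasi-convex form of \eqref{eq:joint} to $\mu$ and $\delta_{1}$ with equal weights. It gives $\int f(x/t)\,d\mu(x)+f(1/(2-t))\leq0$, with equality at $t=1$. Differentiating, we get $\int[xf'(x)+1]\,d\mu(x)=0$. For any $x<1<y$, there is such a $\mu$ supported on $\{x,y\}$. So $[xf'(x)+1]/f(x)$ takes a constant value $\beta$ for $x\neq1$. Solving this equation gives $f(x)=(1-x^{\beta})/\beta$, or $f=-\log$ if $\beta=0$. Operator anti-monotonicity forces $|\beta|\leq1$. By \eqref{eq:zero-set} and scaling, $\Phi=-K_{\beta}$, and \eqref{eq:renyi} completes the proof.
\end{proof}

In particular, the non-negative multiples of $D$ are the only jointly convex divergences whose optimized conditional entropy satisfies $S(A|B)_{\psi}=-S(A|C)_{\psi}$ on all pure states.

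\subsection{Additivity}

A divergence is \textit{additive} if $Q(\rho\otimes\rho'\Vert\sigma\otimes\sigma')=Q(\rho\Vert\sigma)+Q(\rho'\Vert\sigma')$.

\begin{theorem}\label{thm:additive}
Let $Q$ be an additive divergence, normalized by $Q(1\Vert s)=-\log s$.
\begin{enumerate}
\item If $Q$ has a marginal dual, then $Q=\int D_{\alpha}\,dw(\alpha)$ for a probability measure $w$ on $[0,2]$.
\item $Q$ has an optimized dual if and only if $Q=\tD_{\alpha}$ for some $\alpha\in[1/2,\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following theorem of Mu, Pomatto, Strack, and Tamuz \cite[Theorem~1]{MPST24}. Let $L$ be a real function of the law of a bounded random variable. Suppose that $L$ fixes constants, is monotone for stochastic dominance, and is additive over independent sums. Then $L(X)=\int\beta^{-1}\log\mathbb{E}[e^{\beta X}]\,dw(\beta)$ for a probability measure $w$ on $[-\infty,\infty]$.

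Let $\Phi$ be the profile of $Q$. For $X$ taking finitely many values, set $L(X)=-\Phi(\text{law of }e^{X})$. This function has the three properties above, so it is $1$-Lipschitz in the supremum norm. It extends to bounded variables, with the same properties, by $L(X)=\lim_{n}L(\lfloor nX\rfloor/n)$. Hence $\Phi=-\int K_{\beta}\,dw(\beta)$.

Jensen's inequality shows that $\mu$ lies, in the order $\preceq$, between the point masses at its arithmetic and harmonic means. So $K_{-1}\leq\int K_{\beta}\,dw\leq K_{1}$. Consider $\mu_{\varepsilon}=(1-\varepsilon)\delta_{1}+\varepsilon\delta_{1/\varepsilon}$. All $K_{\beta}(\mu_{\varepsilon})$ are non-negative, $K_{1}(\mu_{\varepsilon})\leq\log2$, and $K_{\beta}(\mu_{\varepsilon})\rightarrow\infty$ as $\varepsilon\searrow0$ for $\beta>1$. By Fatou's lemma, $w$ has no mass above $1$. The same argument with $\mu_{\varepsilon}^{-1}$ excludes mass below $-1$. The first statement now follows from Theorem~\ref{thm:main} and \eqref{eq:renyi}, after the substitution $\alpha=1-\beta$.

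Suppose next that $Q$ has an optimized dual, so that $Q=\tQ_{\Phi}$. We must show that $w$ is a point mass. Let $p=\operatorname{diag}(2/3,1/3)$. For a binary distribution $\tau$, put $\ell_{\beta}(\tau)=-\beta^{-1}\log\sum_{i}p_{i}\tau_{i}^{-\beta}$, with the usual limit at $\beta=0$. This function is continuous on the closed simplex, with values in $[-\infty,\infty)$. Its maximum $m_{\beta}$ is attained only at $\tau\propto p^{1/(1+\beta)}$, understood as $(1,0)$ for $\beta=-1$. These maximizers are distinct for distinct $\beta\in[-1,1]$. By \eqref{eq:sum},
\begin{equation}
Q(p\Vert I)=\sup_{\tau>0}\int\ell_{\beta}(\tau)\,dw(\beta). \label{eq:one-copy}
\end{equation}
For $n$ copies, use the distribution that gives mass $1/(n+1)$ to each type class and is uniform within it. It dominates $\tau^{\otimes n}/(n+1)$ for every $\tau$. Thus
\begin{equation}
nQ(p\Vert I)=Q(p^{\otimes n}\Vert I)\geq n\int m_{\beta}\,dw(\beta)-\log(n+1).
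\end{equation}
Letting $n\rightarrow\infty$ and comparing with \eqref{eq:one-copy}, we obtain distributions $\tau_{j}$ with $\int[m_{\beta}-\ell_{\beta}(\tau_{j})]\,dw\rightarrow0$. By Fatou's lemma, a limit point of the $\tau_{j}$ maximizes $\ell_{\beta}$ for $w$-almost every $\beta$. So $w$ is a point mass, and $Q=\tD_{\alpha}$ by \eqref{eq:renyi}. The converse is \eqref{eq:known3}.
\end{proof}

The partner of $Q$ is fixed by \eqref{eq:main} and \eqref{eq:renyi}. Consequently, if both divergences are additive and normalized, then their duality relation is \eqref{eq:known2}, \eqref{eq:known3}, or an average of \eqref{eq:known1}, up to exchanging the two sides.

\begin{corollary}
Let $Q$ be an additive divergence that equals the classical R\'enyi relative entropy of order $\alpha$ on commuting arguments. If $Q$ has a dual of any type, then $Q=D_{\alpha}$ or $Q=\tD_{\alpha}$.
\end{corollary}

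\begin{proof}
If the dual is marginal, then $Q=Q_{\Phi}$, and the values on commuting arguments give $\Phi=-K_{1-\alpha}$. If it is optimized, then $Q$ is sandwiched by Theorem~\ref{thm:additive}, and those values fix the order.
\end{proof}

For example, the Belavkin--Staszewski relative entropy has no dual divergence, additive or not.

\section{Optimality of entropic uncertainty relations}\label{sec:ur}

Let $\{M_{x}\}_{x}$ and $\{N_{y}\}_{y}$ be positive operator-valued measures on $A$, with outcomes stored in registers $X$ and $Y$. Their overlap is $c=\max_{x,y}\Vert\sqrt{M_{x}}\sqrt{N_{y}}\Vert_{\infty}^{2}$. Coles, Colbeck, Yu, and Zwolak showed that duality implies an uncertainty relation with bound $-\log c$ \cite{CCYZ12}. Proposition~\ref{prop:weighted} shows that no other choice of divergence can improve it.

\begin{theorem}\label{thm:ur}
Let $P$, $Q$, and $Q'$ be logarithmic divergences, with $(Q,Q')$ dual of type $(a,b)$. Then
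\begin{equation}
S_{P}^{a}(X|B)+S_{Q'}^{b}(Y|C)\geq-\log c \label{eq:ur}
\end{equation}
holds for all states $\rho_{ABC}$ and all pairs of measurements if and only if $P\leq Q$.
\end{theorem}

\begin{proof}
For sufficiency, it is enough to treat $P=Q$, and we recall the argument of \cite{CCYZ12}. By data processing, we can include a purifying system in $B$. Let $W=\sum_{y}\ket{y}_{Y}\ket{y}_{Y'}\otimes\sqrt{N_{y}}$. Duality gives $S_{Q'}^{b}(Y|C)=J_{Q}^{a}(W\rho_{AB}W^{\dag}\Vert I_{Y})$. Apply $W^{\dag}(\cdot)W$ and then the first measurement. This takes $W\rho_{AB}W^{\dag}$ to $\rho_{XB}$, and takes $I_{Y}\otimes\xi_{Y'AB}$ to
\begin{equation}
\sum_{x,y}\proj{x}\otimes\Tr_{A}\big\{\sqrt{N_{y}}M_{x}\sqrt{N_{y}}\bra{y}\xi\ket{y}\big\}\leq c\,I_{X}\otimes\xi_{B}.
\end{equation}
Lemma~\ref{lem:dp} and logarithmic scaling give \eqref{eq:ur}.

For necessity, take a pure state $\psi_{ABC}$ with $|A|=d$, and append maximally entangled states of rank $d$ on $A_{1}B_{1}$ and $A_{2}C_{1}$. Let $X$ and $Y$ be the outcomes of Bell measurements on $AA_{1}$ and $AA_{2}$. Their overlap is $c=d^{-2}$. The teleportation correction is a channel that takes the state on $XB_{1}B$ to $\psi_{AB}$, and takes $I_{X}\otimes\xi_{B_{1}B}$ to $d\,I_{A}\otimes\xi_{B}$. Hence $S_{P}^{a}(X|B_{1}B)\leq S_{P}^{\up}(A|B)_{\psi}+\log d$, and similarly $S_{Q'}^{b}(Y|C_{1}C)\leq S_{Q'}^{b}(A|C)_{\psi}+\log d$. So \eqref{eq:ur} implies that
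\begin{equation}
S_{P}^{\up}(A|B)_{\psi}+S_{Q'}^{b}(A|C)_{\psi}\geq0.
\end{equation}
This suffices for \eqref{eq:w-upper}, and thus for the first inequality in \eqref{eq:squeeze}, with $P$ in place of $Q$. Letting $\lambda\searrow1$ gives $P(\rho\Vert\sigma)\leq-J_{Q'}^{b}(\psi_{SR}\Vert\sigma^{-1})$. The right side is $Q(\rho\Vert\sigma)$ by Theorem~\ref{thm:main}.
\end{proof}

For instance, a logarithmic divergence can be paired with the von Neumann conditional entropy in \eqref{eq:ur} exactly when it never exceeds the quantum relative entropy.

\section{Conclusion}\label{sec:conclusion}

Among finite-dimensional divergences satisfying (A1)--(A3), a duality relation forces one of two constructions. Both apply a profile to the spectral measure of a relative modular operator. Petz's uses the actual state of the purifying system, and Wilde's optimizes over that state. Adding the direct-sum property leads to $f$-divergences with operator anti-monotone $f$. Adding normalization and additivity leads to the two standard R\'enyi families, with averages allowed for Petz's. For two optimized entropies, joint convexity of both divergences leaves only the quantum relative entropy, up to scale and shift.

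Several questions remain. For type $(\up,\up)$, I have proved sufficiency only under a convexity hypothesis, and it would be good to know the exact condition on the profile that makes the minimax equality hold. One could also try to weaken continuity so as to include $D_{0}$. Finally, Theorem~\ref{thm:ur} finds the best partner for a logarithmic divergence that has a dual. It leaves open which uncertainty relations hold between two divergences when neither has one.

\end{document}
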